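# Simulating the ordering oracle for dense, separated graphons: a sharp threshold at two derivatives

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Bandwidth theory for graphon estimators relies on an oracle that sorts the nodes by their latent positions. We determine when this oracle adds information. The setting is a single dense network with one-dimensional latent positions. Its graphon has Hölder smoothness $\alpha$, gives edge probabilities bounded away from zero and one, and has rows separated in proportion to latent distance. For $\alpha>2$ we construct a randomized map, not depending on the graphon, that turns the adjacency matrix into the oracle-ordered matrix up to a vanishing error in total variation. When the latent space is a circle, the whole matrix is reproduced, up to rotation and reflection, and the network is asymptotically equivalent to a Gaussian white noise model with randomly warped axes. On an interval, the matrix is reproduced up to reflection, apart from a vanishing fraction of boundary rows. For $\alpha\le2$ and sufficiently wide classes no such map exists, even if the positions are also measured by covariates with Gaussian errors of variance $1/n$, where $n$ is the number of nodes.

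*Some key words*: Asymptotic equivalence; Exchangeable network; Graphon estimation; Le Cam deficiency; Oracle; White noise.

## 1. INTRODUCTION

The graphon model turns the analysis of an unlabelled network into a regression problem with hidden design points. Much of its methodology is developed by supposing that the order of these points is known. Olhede & Wolfe (2014) select the bandwidth of the network histogram by analysing an oracle that sorts the nodes. Chandna et al. (2022) use the same oracle to derive the bias, variance and optimal bandwidth of a local linear estimator for twice differentiable graphons, and use node covariates in place of the positions in practice. Such calculations concern a matrix that is never observed. This paper asks whether everything that can be done with that matrix can also be done without it.

Existing results do not settle the question. Minimax theory for graphons (e.g., Gao et al., 2015; Klopp et al., 2017) treats one loss function at a time. Work on seriation estimates the order itself (Janssen & Smith, 2022; Giraud et al., 2023), and Janssen et al. (2026) use an estimated order to obtain nearly optimal rates for certain Robinson graphons. For smooth graphons, however, the positions of $n$ nodes can be located only to within about $n^{-1/2}$, so each rank is uncertain by about $n^{1/2}$ places. The natural tool for comparing all procedures at once is Le Cam's deficiency. It has been used to show that regression and density estimation are asymptotically equivalent to white noise (Brown & Low, 1996; Nussbaum, 1996), with extensions to binary responses (Grama & Nussbaum, 1998) and to multivariate designs (Carter, 2006; Reiß, 2008). In these regression results the design is observed, and in two dimensions the critical smoothness is one. We know of no corresponding theorem in the literature for a network with a latent design.

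We show that, for dense graphons with separated rows, the critical smoothness is two. Above it, the oracle-ordered matrix can be simulated from the network alone, except for its boundary rows when the latent space is an interval. Every estimator, test or bandwidth selector based on that matrix then has an oracle-free version with asymptotically the same distribution. On the circle we also identify the Gaussian experiment to which the network is equivalent. At or below two derivatives the oracle contains information that the network lacks, and covariates of any fixed precision do not supply it.

## 2. PRELIMINARIES

Let $S$ be the circle $\mathbb R/\mathbb Z$ or the interval $[0,1]$, with distance $|u-v|$. We consider the dense regime, in which the sparsity factor $\rho$ is constant, and work with the probability function $p=\rho f$ of the graphon $f$. Subscripts $u$ and $v$ denote partial derivatives.

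**DEFINITION 1.** *Let $\xi_1,\ldots,\xi_n$ be independent and uniform on $S$. Given these, let $A_{ij}=A_{ji}$ $(i<j)$ be independent $\mathrm{Ber}(P_{ij})$ variables, where $P_{ij}=p(\xi_i,\xi_j)$. The class $\mathcal P_\alpha=\mathcal P_\alpha(\kappa,C_0)$, where $\kappa>0$, consists of the symmetric functions $p:S^2\to[\kappa,1-\kappa]$ with Hölder norm of order $\alpha$ at most $C_0$ such that*

$$\|p(u,\cdot)-p(u',\cdot)\|_{L^2}\ge\kappa|u-u'|\qquad(u,u'\in S).\tag{1}$$

Condition (1) holds for some $\kappa$ if the degree function has a derivative bounded away from zero, as for the logistic graphon in Chandna et al. (2022). It also allows constant degree functions. Some such condition is needed, since on the circle $p(u,v)$ and $p(2u,2v)$ generate the same network but generally have different oracle matrices.

The direction of $S$ is not identifiable, and neither is the origin of the circle, so the oracle is not allowed to reveal them.

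**DEFINITION 2.** *The following experiments are indexed by $p\in\mathcal P_\alpha$.*

(i) *In $\mathcal E_n$ one observes $A$.*

(ii) *In $\mathcal O_n$ one observes $A^*=(A_{(i)(j)})$, with the nodes listed in order of position in a uniformly chosen direction. On the circle, the list starts at a uniformly chosen node. On the interval, the first and last $\lceil n^{5/6}\rceil$ rows and columns are deleted.*

(iii) *In $\mathcal W_n$, defined for the circle, one observes*

$$\mathrm dY(u,v)=\arcsin\big[p\{\psi(u),\psi(v)\}^{1/2}\big]\,\mathrm du\,\mathrm dv+(2n)^{-1}\mathrm dW(u,v)\qquad(0\le u<v\le1).$$

*Here $\psi(u)=\Theta\pm\{u+n^{-1/2}B(u)\}$. The white noise $W$, the Brownian bridge $B$, the uniform angle $\Theta$ and the uniform sign are independent and unobserved.*

The deficiency of $\mathcal E_n$ with respect to $\mathcal O_n$ is

$$\delta(\mathcal E_n,\mathcal O_n)=\inf_K\sup_{p\in\mathcal P_\alpha}\mathrm{TV}\{K(A),A^*\},$$

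where $K$ ranges over randomized maps and TV is the total variation distance between laws. Two sequences of experiments are asymptotically equivalent if both deficiencies tend to zero.

## 3. METHODOLOGY

### 3.1. *A Gaussian network histogram*

The classes are nested, up to a change of $C_0$, so for the construction we may take $\alpha=2+\gamma$ with $0<\gamma\le1/2$. Put

$$\varepsilon=\gamma/100,\qquad k=\lfloor n^{1/2-\varepsilon}\rfloor,\qquad h=n/k,\qquad t_a=(a-1/2)/k.$$

Let $n_{ab}=h^2$ for $a<b$, let $n_{aa}=h^2/2$, and write $\vartheta=p(1-p)$. Our intermediate target is the experiment $\mathcal G_n$ of observing

$$Y_{ab}=p(\psi_a,\psi_b)+\{\vartheta(\psi_a,\psi_b)/n_{ab}\}^{1/2}Z_{ab},\qquad\psi_a=\Theta+t_a+n^{-1/2}B(t_a),\tag{2}$$

for $1\le a\le b\le k$, with independent standard normal $Z_{ab}$. With probability $1/2$, $p$ is replaced in (2) by its mirror image $p(1-u,1-v)$. On the interval, $\Theta=0$ and only indices with $n^{-1/5}\le t_a\le1-n^{-1/5}$ are retained.

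There are about $k^2$ cells, each with noise of order $1/h$. Their means must therefore be matched to within $o(1/n)$, and almost no edges can be discarded. We read the edges in rounds of doubling size. Each round is used to locate the nodes, and is itself counted in the blocks found in the previous round.

### 3.2. *Covariates constructed from the network*

Set aside $\lceil\log^2n\rceil$ nodes as anchors. With $k$ fixed, removing this many nodes from $n$ changes the law of (2) by $o(1)$, so we continue to write $n$ for the number of remaining nodes.

Let $\eta_l=2^{l-1}n^{-1/2-\varepsilon/2}$ for $l\le L$, where $L$ is the last index for which this is at most $n^{-\varepsilon/10}$. Let $\eta_{L+1}=1-\sum_{l\le L}\eta_l$ and $\tau_l=(n\eta_l)^{-1/2}$. Give each pair of nodes three independent labels: a round, equal to $l$ with probability $\eta_l$; a uniform role in $\{1,2,3,4\}$; and an owner, chosen uniformly from its two ends. Within a round, $N_r(i)$ is the set of $j$ such that the pair $ij$ has role $r$ and owner $i$.

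The constants $c$, $C$ and $C_1$ below depend only on the class. If any step is infeasible, the output is arbitrary.

*Algorithm* 1. Round $l\le L$, with $\tau=\tau_l$.

*Step* 1. For each anchor $s$, compute $M_{is}=8\tau^2\sum_{j\in N_1(i)}A_{ij}A_{js}$. Choose $\hat\xi\in S^n$ such that every interval $I$ contains $n|I|$ of its points to within $n\tau\log n$, and

$$c|\hat\xi_i-\hat\xi_j|-\tau\log n\le\max_s|M_{is}-M_{js}|\le C|\hat\xi_i-\hat\xi_j|+\tau\log n.$$

If $l=1$, apply a uniformly random isometry of $S$ to $\hat\xi$. Otherwise apply the isometry that brings $\hat\xi$ closest to its first-round value in the maximum norm.

*Step* 2. Using the positions $\hat\xi$, average the role 2 entries over squares of side about $\tau\log^2n$. Let $\hat p\in\mathcal P_\alpha$ minimize the uniform distance to this histogram, to within $\tau$.

*Step* 3. Put $\hat\vartheta=\hat p(1-\hat p)$, $\hat I(u)=\int(\hat p_u^2/\hat\vartheta)(u,v)\,\mathrm dv$ and $g(u,v)=(\hat p_u/\hat\vartheta)(u,v)/\hat I(u)$. With a subscript $ij$ denoting evaluation at $(\hat\xi_i,\hat\xi_j)$, set

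$$y_i=\hat\xi_i+8\tau^2\sum_{j\in N_3(i)}g_{ij}(A_{ij}-\hat p_{ij}),\qquad\hat V_i=64\tau^4\sum_{j\in N_3(i)}g_{ij}^2\hat\vartheta_{ij}.$$

Define $y_i'$ and $\hat V_i'$ in the same way from role 4.

*Step* 4. With $\sigma=C_1\tau$, obtain $x_i$ by adding independent $N(0,\sigma^2-\hat V_i)$ noise to $y_i$. Let the block $B_a^l$ contain the nodes whose $x$-ranks lie in $((a-1)h,ah]$.

On the circle, every position attached to node $i$ is lifted to the real number nearest to its first-round estimate, the latter taken in $[0,1)$. A configuration $x$ is identified with the periodic set $\bigcup_i(x_i+\mathbb Z)$, and a point $c$ of this set has rank $J+\sum_j\lfloor c-x_j\rfloor$. The offset $J$ is uniform on $\{1,\ldots,n\}$ and common to all rounds. Block averages use the lifted points.

### 3.3. *The corrected histogram*

Assign a pair in round $l+1$ to cell $(a,b)$ if its ends lie in $B_a^l$ and $B_b^l$. Let $N_{ab}$ be the number of pairs so assigned over $l=1,\ldots,L$. Let $N_{ab}\bar A_{ab}$ be the number of edges among them plus an independent $\mathrm{Un}[-1/2,1/2]$ variable.

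Write $[w]_a^l$ for the average of $w$ over $B_a^l$, and put

$$\pi_l=\eta_{l+1}/(1-\eta_1),\qquad\langle w\rangle_a=\sum_{l\le L}\pi_l[w]_a^l.$$

In the rest of this section, $\hat p,x,y,y',\hat V$ and $\hat V'$ come from round $L$. Define a linear map by

$$(Hw)_a=(\eta_L/4)[w]_a^{L-1}-\langle w\rangle_a.$$

Independently generate $e_i^\circ\sim N(0,\hat V_i+\hat V_i')$ and

$$G\sim N\{0,\ (6nk)^{-1}\mathrm{Id}-H\operatorname{diag}(\hat V')H^{\mathrm T}\}.$$

With $c_a=[x]_a^L$, set

$$D_a=c_a-\langle y'\rangle_a-(\eta_L/8)[y-y'-e^\circ]_a^{L-1}+G_a,\qquad\hat m_a=\langle(y'-c_a)^2-\hat V'\rangle_a.$$

The corrected histogram is

$$\hat Y_{ab}=\bar A_{ab}+\hat p_uD_a+\hat p_vD_b-\tfrac12(\hat p_{uu}\hat m_a+\hat p_{vv}\hat m_b),\tag{3}$$

where the derivatives are evaluated at $(c_a,c_b)$.

The last term removes the bias due to the spread of positions within blocks. The vector $D$ moves each block to the centre of the corresponding block of a perturbed uniform sample, and cancels the correlation between that sample and the cell noise. Its component $G$ restores the randomness lost by averaging order statistics.

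## 4. COMPARISON WITH THE ORACLE

### 4.1. *More than two derivatives*

**THEOREM 1.** *Let $\alpha>2$, and fix $\kappa$ and $C_0$. On both the circle and the interval, $\delta(\mathcal E_n,\mathcal O_n)\to0$. On the circle, $\mathcal E_n$, $\mathcal O_n$ and $\mathcal W_n$ are asymptotically equivalent.*

On the circle, randomly relabelling $A^*$ gives the law of $A$. Theorem 1 therefore follows from the next two results. All proofs are in the Appendix.

**PROPOSITION 1.** *For $\alpha>2$, the total variation distance between (3) and (2) tends to zero uniformly over $\mathcal P_\alpha$.*

**PROPOSITION 2.** *For $\alpha>2$, $\delta(\mathcal G_n,\mathcal O_n)\to0$. On the circle, $\mathcal G_n$ and $\mathcal W_n$ are asymptotically equivalent.*

The white noise model separates the two sources of uncertainty in a graphon. Edge noise has level $1/n$, as in bivariate regression with a known design. The whole cost of the latent design is a Brownian warp of size $n^{-1/2}$, common to both axes, which the oracle suffers as well.

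Applying any procedure to the simulated matrix gives the following consequence.

**COROLLARY 1.** *Under the conditions of Theorem 1, for any statistics $T_n(A^*)$ there are randomized statistics $\tilde T_n(A)$ such that $\sup_{p\in\mathcal P_\alpha}\mathrm{TV}(T_n,\tilde T_n)\to0$. Their risks differ by $o(1)$ for all uniformly bounded losses.*

*Remark* 1. Up to reflection, Corollary 1 covers the oracle local linear estimator of $p$ in Chandna et al. (2022), jointly over any compact subset of $(0,1)^2$. The bandwidth may be any $o(n)$ sequence, including one chosen from $A^*$. No covariates are needed.

*Remark* 2. The simulated matrix is not a relabelling of $A$, and the theorem does not say that the order can be recovered. We make no claim about computational cost, about sparse networks, or about the deleted boundary rows.

### 4.2. *At most two derivatives*

Let $\mathcal E_n^x$ be the experiment in which $A$ is observed together with covariates $x_i=\xi_i+\epsilon_i$, taken modulo one on the circle. The errors are independent of each other and of $(\xi,A)$. They have a known absolutely continuous density whose Fisher information for location is at most $n$. This includes normal errors with any variance of at least $1/n$.

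**THEOREM 2.** *Let $\kappa$ be sufficiently small and $C_0$ sufficiently large. On both the circle and the interval,*

$$\liminf_{n\to\infty}\delta(\mathcal E_n^x,\mathcal O_n)>0\quad(\alpha=2),\qquad\liminf_{n\to\infty}\delta(\mathcal E_n^x,\mathcal O_n)\ge1/2\quad(0<\alpha<2).$$

*The same bounds hold with $\mathcal E_n$ in place of $\mathcal E_n^x$ and, on the circle, with $\mathcal W_n$ in place of $\mathcal O_n$.*

The threshold has a simple explanation. The oracle can detect a ripple of amplitude $1/n$, whereas the network blurs any ripple of wavelength below $n^{-1/2}$. A Hölder ball contains ripples with both properties exactly when $\alpha\le2$.

## APPENDIX

### A.1. *Conventions and Gaussian approximations*

All bounds are uniform in $p$. We write $X=\tilde O(b)$ if, with probability tending to one, $|X|\le b(\log n)^C$ simultaneously for all values of the indices involved. An array indexed by cells is *negligible* if its root mean square is $o_P(1/n)$. We use the relations

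$$k\tau_1^2\le n^{-\varepsilon/2},\qquad\tau_L\asymp n^{-1/2+\varepsilon/20},\qquad1/h\le\eta_1,\qquad k\eta_1\le n^{-3\varepsilon/2}.$$

Couplings are constructed conditionally on the past, using fresh randomness. On exceptional events their Gaussian variables are drawn independently, so that the stated independence properties hold exactly.

**LEMMA A1.** (a) *The total variation distance between $N(\mu,\Sigma)$ and $N(\mu',\Sigma')$ is at most*

$$C\|\Sigma^{-1/2}(\mu-\mu')\|+C\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-\mathrm{Id}\|_{\mathrm F}.$$

(b) *Add an independent $\mathrm{Un}[-1/2,1/2]$ variable to a sum of $N$ independent Bernoulli variables with parameters in $[\kappa,1-\kappa]$. The squared Hellinger distance to the normal law with the mean and variance of the sum is $O(N^{-1}\log^CN)$. The same bound holds for a gamma variable of shape $N$ and its normal approximation.*

(c) *Let $X=\sum_{e=1}^N\epsilon_ev_e$, where the $\epsilon_e$ are independent centred Bernoulli variables and the $v_e\in\mathbb R^d$ have bounded norm. There is a coupling with a centred Gaussian vector $X'$ of the same covariance such that $E\|X-X'\|^2\le Cd\log(2N)$.*

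*Proof.* Part (a) follows from Pinsker's inequality.

For (b), let the sum have variance $s^2$, and consider an integer whose standardized value $z$ satisfies $|z|\le\log N$. Tilt the sum to have this integer as its mean, and apply the local limit theorem with error $O(1/N)$ (Petrov, 1975, Ch. VII). The probability of the integer is then $s^{-1}\phi(z)[1+O\{(1+|z|^3)N^{-1/2}\}]$, where $\phi$ is the normal density. Hoeffding's inequality controls the tails. Stirling's formula gives the same expansion for the gamma density.

For (c) we follow Eldan et al. (2020), who treat identically distributed summands. Realize $\epsilon_e$ as an independent Brownian motion stopped at its exit time $T_e$ from an interval of length one, and put $Q_t=\sum_ev_ev_e^{\mathrm T}1(T_e>t)$ and $\bar Q_t=EQ_t$. Then $X=\int Q_t^{1/2}\mathrm dW_t$ for a Brownian motion $W$. Take $X'=\int\bar Q_t^{1/2}\mathrm dW_t$. Expansion in the two eigenbases gives

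$$\operatorname{tr}(Q_t^{1/2}-\bar Q_t^{1/2})^2\le\operatorname{tr}\{(Q_t-\bar Q_t)^2\bar Q_t^{+}\}.$$

Since $E(Q_t-\bar Q_t)^2\preceq C\bar Q_t$, the left side has expectation at most $Cd$. Its expectation is also at most $2\operatorname{tr}\bar Q_t\le CNe^{-ct}$. Integrate the smaller bound over $t$. □

We also use two published couplings. A sum of at most $n$ independent, centred, uniformly bounded variables can be coupled to a normal variable of the same variance with error $O(\log n)$, except with probability $n^{-10}$ (Sakhanenko, 1984). Uniform order statistics can be coupled to a Brownian bridge so that (Csörgő & Révész, 1978)

$$\max_i|\xi_{(i)}-i/n-n^{-1/2}B(i/n)|=O_P(n^{-1}\log n).\tag{A1}$$

Finally, let $\bar B_a$ be the average of $B$ over $[(a-1)/k,a/k]$. Direct integration gives

$$\operatorname{cov}(\bar B_a,\bar B_b)=\operatorname{cov}\{B(t_a),B(t_b)\}-(6k)^{-1}1(a=b).\tag{A2}$$

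### A.2. *Analysis of one round*

Fix $l\le L$ and suppress it from the notation. Let $\mathcal F$ be generated by the positions, all labels, $J$, the anchor edges, the earlier rounds, the entries with roles 1 and 2 in this round, and the output of Steps 1 and 2.

**LEMMA A2.** *After applying an $\mathcal F$-measurable isometry to $\xi$ and $p$, the following statements hold.*

(a) *We have $\hat\xi_i-\xi_i=\tilde O(\tau)$, and the derivatives of $\hat p-p$ of order $j\le2$ are uniformly $\tilde O(\tau^{1-j/\alpha})$.*

(b) *We have $y_i=\varphi(\xi_i)+r_i+e_i$, where $\varphi=\mathrm{id}+\Delta$ and $r$ are $\mathcal F$-measurable,*

$$e_i=8\tau^2\sum_{j\in N_3(i)}g_{ij}(A_{ij}-P_{ij}),\qquad r_i=\tilde O(\tau),\qquad\|r\|=\tilde O(n^{1/2}\tau^2).$$

*The same representation holds for $y'$, with the same $\varphi$.*

(c) *We have $\Delta=\tilde O(\tau)$ and $\Delta'=\tilde O(\tau^{1-1/\alpha})$. For $s\ge\tau$, the remainder in the linear expansion of $\Delta$ over distances at most $s$ is $\tilde O(s^{2+\gamma/3})$.*

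(d) *We have $x_i=\varphi(\xi_i)+r_i+\sigma\zeta_i+\tilde O(\tau^2)$, where the $\zeta_i$ are independent standard normal variables, independent of $\mathcal F$.*

*Proof.* Put $M(u,t)=\int p(u,v)p(v,t)\,\mathrm dv$. Bernstein's inequality gives $M_{is}=M(\xi_i,\xi_s)+O\{\tau(\log n)^{1/2}\}$ with high probability.

For $u\ne u'$, let $F(t)=\{M(u,t)-M(u',t)\}/|u-u'|$. By (1), $F(u)-F(u')\ge\kappa^2|u-u'|$, so $|F'|\ge\kappa^2$ somewhere. As $F''$ is bounded, $|F|$ is bounded below on an interval of fixed length. With high probability every such interval contains an anchor. Hence $\max_s|M(u,\xi_s)-M(u',\xi_s)|\asymp|u-u'|$, and $\xi$ itself is feasible in Step 1.

Write $\delta_0=\tau\log n$. Two nodes are within $O(\delta_0)$ in $\xi$ if and only if they are within $O(\delta_0)$ in $\hat\xi$. Take the nodes on a shortest arc $I$ from $\xi_i$ to $\xi_j$. Their estimates form a chain with steps $O(\delta_0)$, which is therefore $O(\delta_0)$-dense in some arc $I'$ joining $\hat\xi_i$ to $\hat\xi_j$. Every node with estimate in $I'$ thus lies within $O(\delta_0)$ of $I$. Counting these nodes gives $|I'|\le|I|+O(\delta_0)$.

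Exchanging $\xi$ and $\hat\xi$ shows that all distances agree to within $O(\delta_0)$. A point is determined, in a Lipschitz manner, by its distances to the ends of the interval, or to two points a quarter-turn apart on the circle. So $\hat\xi$ is within $O(\delta_0)$ of an isometric image of $\xi$.

Each square in Step 2 now contains at least $cn$ pairs of role 2, and their entries are independent given the positions, labels and Step 1. The histogram, and hence $\hat p$, has uniform error $\tilde O(\tau)$. Interpolation between the uniform and Hölder norms completes (a).

For (b), let $K_{ij}=g_{ij}(P_{ij}-\hat p_{ij})=\tilde O(\tau)$. Then

$$y_i=\hat\xi_i+n^{-1}\sum_{j\ne i}K_{ij}+r_i^0+e_i,\qquad r_i^0=8\tau^2\sum_{j\ne i}[1\{j\in N_3(i)\}-\eta/8]K_{ij}.$$

We have $n^{-1}\sum_jg_{ij}\hat p_u(\hat\xi_i,\hat\xi_j)=1+\tilde O(\tau)$. Expansion in the first argument therefore shows that the first two terms sum to $\xi_i+\Delta(\xi_i)+\tilde O(\tau^2)$, where

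$$\Delta(u)=n^{-1}\sum_jg(u,\hat\xi_j)\{p(u,\xi_j)-\hat p(u,\hat\xi_j)\}.$$

Since $K$ depends on the labels, we bound $r^0$ uniformly. Take a fixed matrix $K$ with entries at most $b$ in modulus. On the event that all $|N_3(i)|\le n\eta$, we have $|r_i^0|\le9b$. Split each sum into the parts $j<i$ and $j>i$; within each part the rows are independent. By Bernstein's inequality, these sums truncated at $9b$ are sub-Gaussian with scale $C\tau b$. Thus, on that event, $\|r^0\|^2\le C\tau^2b^2(n+s)$ except with probability $2e^{-s}$.

The Hölder ball has a uniform $\tau^2$-net with log cardinality $O(\tau^{-4/\alpha})=O(n)$. By interpolation, this net approximates first derivatives to within $O(\tau)$. Round $\hat\xi$ to a grid of mesh $n^{-2}$ as well. Given $\xi$, the actual $K$ is then entrywise within $\tilde O(\tau^2)$ of one of $\exp\{O(n\log n)\}$ fixed matrices. A union bound proves (b).

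In the formula for $\Delta$, the factor in braces has derivatives of order $j\le2$ that are $\tilde O(\tau^{1-j/\alpha})$, and $g$ is bounded in $C^{1+\gamma}$. This gives the first two bounds in (c). It also bounds the remainder by $\tilde O(\tau^{\gamma/\alpha}s^2+\tau s^{1+\gamma})$, which gives the third.

Given $\mathcal F$, the $e_i$ are independent, with variances $V_i=O(\tau^2)$ satisfying $V_i-\hat V_i=\tilde O(\tau^3)$. Choose $C_1$ so that $V_i\le\sigma^2/2$ with high probability. Applying Sakhanenko's coupling to each $e_i/\tau^2$ proves (d). □

### A.3. *Geometry of the blocks*

With high probability, the isometries of the different rounds have the same orientation. This orientation is uniform and independent of the positions and labels. We condition on it, replacing $p$ by its mirror image if necessary.

On the circle, ranks are unchanged by increasing maps that commute with integer translations, so neither rotations nor $\varphi$ affect them. A change of lifts only adds an integer to $J$. Relative to fixed lifts of $\xi$, the offset is therefore uniform modulo $n$ and independent of the positions and labels.

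Let $\mu_a$ be the latent position of rank $\lceil nt_a\rceil$, and put $\omega_l=1/k+\tau_l$. In each round let $z_i=\xi_i+\sigma\zeta_i$, reflected at the endpoints on the interval. In the original coordinates the $z_i$ are independent and uniform on $S$. The blocks $\tilde B_a^l$ formed from their ranks are independent of the labels.

**LEMMA A3.** *In round $l$, we have $\xi_i-\mu_a=\tilde O(\omega)$ for $i\in B_a$, and*

$$[x]_a-\varphi(\mu_a)=\tilde O(\omega\tau^{1/2}),\qquad d_a^l:=[\xi]_a^l-\mu_a=\tilde O(\omega\tau^{1/2}+k^{1/2}\tau^2).$$

*The blocks $B_a$ and $\tilde B_a$ differ in $\tilde O(n\tau^{3/2})$ nodes. For $l=L$, the averages of $z$ over $B_a$ and $\tilde B_a$ differ by $\tilde O(\tau^2)$ in root mean square over $a$.*

*Proof.* On the interval, all retained blocks are much further than $\tau_1$ from the ends, so the endpoints play no part. Condition on $\mathcal F$, and let $s_i=\varphi(\xi_i)+r_i+\sigma\zeta_i$.

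An interval $I$ of length $\tilde O(\tau)$ contains $n|I|+\tilde O(n\tau^{3/2})$ of the points $\varphi(\xi_i)$. This follows from $\Delta'=\tilde O(\tau^{1/2})$ and $(n\tau)^{1/2}\le n\tau^{3/2}$. By the Cauchy–Schwarz inequality,

$$\sigma^{-1}\sum_{i:\,\varphi(\xi_i)\in I}|r_i|=\tilde O(n\tau^{3/2}).\tag{A3}$$

For $F(t)=\phi(t)$ or $t\phi(t)$, integration by parts now gives

$$\sum_iF[\{c-\varphi(\xi_i)-r_i\}/\sigma]=n\sigma\int F+\tilde O(n\tau^{3/2}).$$

Integrate over $c$ and apply Bernstein's inequality. Uniformly over intervals $I$,

$$\big|\#\{i:s_i\in I\}-n|I|\big|+\Big|\sum_{s_i\in I}\zeta_i\Big|=\tilde O\{n|I|\tau^{1/2}+(n|I|)^{1/2}+1\}.\tag{A4}$$

The same argument applies to $\Phi(t)-1(t\ge0)$, where $\Phi$ is the normal distribution function, once (A3) has been used to remove $r_i$ from $\Phi$. This function has integral zero. Hence the ranks of any $c$ among the $s_i$ and among the $\varphi(\xi_i)$ differ by $\tilde O(n\tau^{3/2})$.

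Since $h^{-1/2}\le\tau^{1/2}$ and $x_i-s_i=\tilde O(\tau^2)$, the $x$-value of rank $\lceil nt_a\rceil+j$ is $\varphi(\mu_a)+j/n+\tilde O(\omega\tau^{1/2})$ for $|j|\le h$. This proves the first two claims.

The block $B_a$ differs in $\tilde O(n\tau^2)$ nodes from a set $\{i:s_i\in I\}$ with $|I|=\tilde O(1/k)$. Thus (A4) gives $[\zeta]_a=\tilde O(\tau^{1/2}+k\tau^2)$. Also $[r]_a=\tilde O(k^{1/2}\tau^2)$. Averaging Lemma A2(d), and using $k\tau^2\le1$, gives the bound on $d_a^l$.

Next, $x_i-\varphi(z_i)=r_i+\tilde O(\tau^{3/2})$. If $x_i$ and $\varphi(z_i)$ lie on opposite sides of $c$, then $|s_i-c|\le|r_i|+\tilde O(\tau^{3/2})$. By (A3) and Bernstein's inequality there are $\tilde O(n\tau^{3/2})$ such nodes, uniformly in $c$. Since the $z_i$ are uniform, corresponding block boundaries for $x$ and $\varphi(z)$ are within $\tilde O(\tau^{3/2})$ of each other. This proves the bound on the number of differing nodes.

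Equally many nodes cross each boundary in the two directions, and each has $z_i$ within $\tilde O(\tau^{3/2}+|r_i|)$ of it. Their net contribution to a block average is therefore $\tilde O(k\tau^3+h^{-1}\sum|r_i|)$, where the sum is over crossing nodes. For $l=L$ we have $k\tau\le n^{-\varepsilon/2}$, so no node crosses two boundaries. The Cauchy–Schwarz inequality gives the last claim. □

**LEMMA A4.** *Let $C_{ab}^l$ be the set of pairs with ends in $B_a^l$ and $B_b^l$. Take either $w_{ij}=\bar w=1$, or $w_{ij}=F(\xi_i,\xi_j)-F(\mu_a,\mu_b)$ and $\bar w=\omega_l$, where $F$ is $p$ or $\vartheta$. Then*

$$\sum_{e\in C_{ab}^l}\{1(e\text{ is in round }l+1)-\eta_{l+1}\}w_e=\tilde O(\bar wh\eta_l^{1/2}).$$

*In round $L$, $|N_r(i)\cap B_b^{L-1}|=\eta_Lh/8+\tilde O(h^{1/2})$.*

*Proof.* Let $U$ be the set of pairs in rounds $1,\ldots,l$. Put $\bar\eta=\sum_{j\le l}\eta_j\le2\eta_l$ and $q=\eta_{l+1}/(1-\bar\eta)$. The expression in braces equals

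$$\{1(e\text{ is in round }l+1)-q1(e\notin U)\}-q\{1(e\in U)-\bar\eta\}.$$

Given $U$ and the blocks, the first parts are independent and centred, so Bernstein's inequality gives the required bound. They vanish for $l=L$.

For the second parts, Bernstein's inequality applies to the blocks $\tilde B^l$, which are independent of the labels. Changing at most $s$ nodes in these blocks changes $O(sh)$ terms, and can be done in $\exp\{O(s\log n)\}$ ways. As $\eta_lh\ge1$, the resulting change is uniformly $\tilde O\{q\bar ws(\eta_lh)^{1/2}\}$.

Take $s=\tilde O(n\tau_l^{3/2})$. For $l<L$, $qs=\tilde O(\tau_l^{-1/2})=\tilde O(h^{1/2})$. For $l\ge L-1$, $s$ itself is $\tilde O(h^{1/2})$. This proves the first claim, and the last bound on $s$ also proves the second. □

### A.4. *Proof of Proposition 1*

Write $\eta=\eta_L$, $\tau=\tau_L$ and $b_n=n^{-3/4+2\varepsilon}$, and use the coordinates of round $L$. Define

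$$(Tw)_{ab}=p_u(\mu_a,\mu_b)w_a+p_v(\mu_a,\mu_b)w_b.$$

*The cell means.* We have $\pi_l=O(\eta_l)$ for $l<L$. Lemma A3 and the values of $\tau_1$ and $\tau_L$ give

$$\begin{gathered}\pi_ld_a^l=\tilde O(b_n),\qquad\sum_l\pi_l|d_a^ld_b^l|=\tilde O(n^{-1-\varepsilon/2}),\\ \sum_l\pi_l\omega_l^2=O(k^{-2}),\qquad\sum_l\pi_l\omega_l^{2+\gamma/3}=O(n^{-1-\varepsilon}).\end{gathered}\tag{A5}$$

The size of $C_{ab}^l$ does not depend on $l$. By Lemma A4,

$$N_{ab}=(1-\eta_1)|C_{ab}^l|+\tilde O(h\eta^{1/2})=n_{ab}\{1+\tilde O(\eta_1)\}.$$

Let $\bar P_{ab}$ be the average of $P_e$ over the assigned pairs. By the same lemma, it differs from the $\pi$-weighted mean of the averages over the $C_{ab}^l$ by

$$\tilde O\Big(h^{-1}\sum_{l\le L}\omega_l\eta_l^{1/2}\Big)=\tilde O\{n^{-1}(\eta^{1/2}+n^{-\varepsilon})\},\tag{A6}$$

which is negligible.

Put $m_a=\langle(\xi-\mu_a)^2\rangle_a=\tilde O(k^{-2})$. Taylor expansion at $(\mu_a,\mu_b)$ and (A5) give

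$$\bar P_{ab}=p(\mu_a,\mu_b)+\{T(\langle\xi\rangle-\mu)\}_{ab}+\tfrac12(p_{uu}m_a+p_{vv}m_b)+\text{negligible}.\tag{A7}$$

In diagonal cells, the exclusion of self-pairs contributes only $\tilde O(k^{-2}/h)$.

*The corrections.* By Lemmas A2 and A3 and (A5), both $c_a$ and $\langle y'\rangle_a$ equal $\varphi(\mu_a)+\tilde O(b_n)$. The other terms of $D_a$ are also $\tilde O(b_n)$, so $D_a=\tilde O(b_n)$.

Write $y_i'-c_a=(\xi_i-\mu_a)+e_i'+R_{ia}$. The same lemmas give $\langle R_{\cdot a}^2\rangle_a=\tilde O(b_n^2)$. The $e_i'$ are independent and centred given all the blocks, and the weights in $\langle\cdot\rangle_a$ are $O(1/h)$. Hence $\hat m_a-m_a=\tilde O(b_n/k)$, which is negligible.

The first and second derivatives of $\hat p$ at $(c_a,c_b)$ differ from those of $p$ at $(\mu_a,\mu_b)$ by $\tilde O(n^{-1/4-9\varepsilon})$ and $\tilde O(n^{-19\varepsilon})$, respectively. Combining (3) and (A7), we obtain

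$$\hat Y_{ab}=p(\mu_a,\mu_b)+\{T(\langle\xi\rangle-\mu+D)\}_{ab}+(\bar A_{ab}-\bar P_{ab})+\text{negligible}.\tag{A8}$$

*The noise from rounds $2,\ldots,L$.* In this part of $\bar A-\bar P$, replacing the divisor $N_{ab}$ by $n_{ab}$ has a negligible effect.

Reveal the rounds in order. For $2\le l<L$, Lemma A1(c) couples the centred cell sums, given the past, to independent normal variables. By Lemma A4, their standard deviations differ from $\{\eta_ln_{ab}\vartheta(\mu_a,\mu_b)\}^{1/2}$ by $\tilde O(1+h\eta_l^{1/2}\omega_{l-1})$. After division by $n_{ab}$, this difference and the coupling error are negligible, as in (A6). Roles 1 and 2 of round $L$ are treated in the same way.

Now let $X$ be the array of centred cell sums for role 3 of round $L$. Apply Lemma A1(c) to $(X,e/\tau^2)$, which has dimension at most $2n$. The coupling error in $X_{ab}/n_{ab}$ has root mean square $\tilde O\{n^{1/2}/(kh^2)\}$, which is negligible. The error in $e$ has root mean square $\tilde O(\tau^2)$. Denote the Gaussian versions by $(\tilde X,\tilde e)$, and write $\tilde X=X^\perp+\beta\tilde e$, with $X^\perp$ conditionally independent of $\tilde e$.

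Put $I(u)=\int(p_u^2/\vartheta)(u,v)\,\mathrm dv$, which is bounded below by (1). The choice of $g$ gives

$$g_{ij}\vartheta(\xi_i,\xi_j)=\frac{p_u(\xi_i,\xi_j)}{I(\xi_i)}+\tilde O(h^{-1/2}),\qquad V_i=8\tau^2\Big\{\frac1{I(\xi_i)}+\tilde O(h^{-1/2})\Big\}.$$

For $i\in B_a^{L-1}$, Lemma A4 therefore yields

$$\beta_{ab,i}=\frac{8\tau^2}{V_i}\sum_{j\in N_3(i)\cap B_b^{L-1}}g_{ij}\vartheta(\xi_i,\xi_j)=\frac{\eta h}8p_u(\mu_a,\mu_b)+\tilde O(h^{1/2}).$$

The symmetric formula holds for $i\in B_b^{L-1}$, and the other coefficients vanish. Consequently

$$(\beta\tilde e)_{ab}/n_{ab}=(\eta/8)(T[\tilde e]^{L-1})_{ab}+\tilde O(\tau/h),$$

and the error is negligible.

Role 4 is treated likewise, independently of role 3 given $\mathcal F$. Up to $\tilde O(\tau^2)$ in each entry, $e^\circ$ is the sum of an independent copy of $\tilde e$ and an independent copy of $\tilde e'$. Substituting the first copy for $\tilde e$ in $X^\perp+\beta\tilde e$ gives an array with the law of $\tilde X$ that is conditionally independent of $\tilde e$. Do the same for role 4, and standardize both arrays as for the earlier rounds.

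With $\eta^\circ=\sum_{l=2}^L\eta_l$, the noise from rounds $2,\ldots,L$ is thus

$$\{\eta^\circ\vartheta(\mu_a,\mu_b)/n_{ab}\}^{1/2}Z_{ab}^\circ+(\eta/8)(T[\tilde e+\tilde e'-\tilde e^\circ]^{L-1})_{ab}+\text{negligible},\tag{A9}$$

where $\tilde e^\circ$ is the sum of the two copies. The array $Z^\circ$ has independent standard normal entries.

*The effective positions.* Substitute (A9) into (A8), and collect the arguments of $T$ into a vector $\psi^\dagger-\mu$. Its entries are $\tilde O(b_n)$, so $p(\mu_a,\mu_b)+\{T(\psi^\dagger-\mu)\}_{ab}$ differs negligibly from $p(\psi_a^\dagger,\psi_b^\dagger)$.

By Lemma A2(c) and (A5), $[\Delta(\xi)]_a^L-\langle\Delta(\xi)\rangle_a=\tilde O(1/n)$. The definition of $D$ and Lemma A2 then give

$$\psi_a^\dagger=[z]_a^L+(H\tilde e')_a+G_a+R_a,\tag{A10}$$

where $R$ does not involve $G$ and has root mean square $\tilde O(\tau^2)$.

We make three replacements in (A10), each of which preserves these properties of $R$.

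First, by Lemma A3, we may average $z$ over its own blocks $\tilde B_a^L$.

Second, replace $\sigma\zeta_i$ by the sum of $\tilde e_i$ and the noise of Step 4, the latter rescaled to have variance $\sigma^2-V_i$. Call the resulting uniform sample $\tilde z$. This changes $z$ by $\tilde O(\tau^2)$ in root mean square. Sorting does not increase Euclidean distance, because along a line segment the velocities of the order statistics are a permutation of those of the points. This argument also applies to the periodic ranks.

Third, apply (A1) to $\tilde z$, in the original coordinates. On the circle, the point of rank zero is a uniformly chosen node, so its position $\Theta$ is uniform and independent of the relative positions.

The result is

$$\psi_a^\dagger=\Theta+t_a+n^{-1/2}\bar B_a+(H\tilde e')_a+G_a+R_a.\tag{A11}$$

Each standardized Gaussian vector used above has a fixed law given its past, and the role 3 component of $Z^\circ$ is conditionally independent of $\tilde e$. Hence $(\Theta,B)$ is independent of $Z^\circ$. Moreover, $\tilde e'$ has law $N\{0,\operatorname{diag}(V')\}$ given $\mathcal F$, all role 3 variables, Step 4, $(\Theta,B)$ and $Z^\circ$.

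*Total variation.* Condition on everything except the entries of round $L+1$ and the uniform variables in $\bar A$. By Lemma A1(b), the remaining noise may be replaced by independent normal variables, at total squared Hellinger cost $\tilde O(k^2/h^2)$. By Lemmas A3 and A4, their variances are

$$(1-\eta^\circ)\vartheta(\psi_a^\dagger,\psi_b^\dagger)n_{ab}^{-1}\{1+o_P(1/k)\},$$

uniformly over cells. Replacing $\mu$ by $\psi^\dagger$ in the first term of (A9) is a negligible change. As $kh=n$, Lemma A1(a) removes all negligible terms and the variance errors at cost $o(1)$. So $\hat Y$ is within $o(1)$ in total variation of

$$p(\psi_a^\dagger,\psi_b^\dagger)+\{\vartheta(\psi_a^\dagger,\psi_b^\dagger)/n_{ab}\}^{1/2}\{(\eta^\circ)^{1/2}Z_{ab}^\circ+(1-\eta^\circ)^{1/2}Z_{ab}'\},$$

where $Z'$ is a fresh standard normal array.

It remains to identify the law of $(\psi^\dagger,Z^\circ)$. Since $\|H\|=O(h^{-1/2})$, the matrix $H\operatorname{diag}(\hat V')H^{\mathrm T}$ has norm $O(\tau^2/h)=o\{1/(nk)\}$. Thus $G$ is well defined with high probability, and its covariance is at least $(12nk)^{-1}\mathrm{Id}$.

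Conditioning on everything except $G$, we may delete $R$ from (A11) at cost

$$O\{(nk)^{1/2}\|R\|\}=\tilde O(n^{1/2}k\tau^2)=\tilde O(n^{-9\varepsilon/10}).$$

We may then replace $H\tilde e'+G$ by an independent $N\{0,(6nk)^{-1}\mathrm{Id}\}$ vector. Since $V_i'-\hat V_i'=\tilde O(\tau^3)$, this costs $\tilde O(k^{5/2}\tau^3)=o(1)$. By (A2), the resulting vector has the law of $\psi$ in (2), and it is independent of $Z^\circ$. □

### A.5. *Proof of Proposition 2*

We use interpolation by triangular weights, as in Carter (2002, 2006), adapted to the random positions.

*Bernoulli trials and a pilot estimate.* By Lemma A1(a), increasing $n_{ab}$ in (2) to $\lceil n_{ab}+2h\log^2n\rceil$ changes the law by $o(1)$. By Lemma A1(b), rounding then produces binomial counts up to an error $o(1)$. Randomly ordering the successes gives, conditionally on $\psi$, that many independent $\mathrm{Ber}\{p(\psi_a,\psi_b)\}$ trials in each cell.

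Reserve $\lceil h\rceil$ trials per cell. Their means are $p(\Theta+t_a,\Theta+t_b)+\tilde O(n^{-1/2})$. Fit local quadratic polynomials on the grid with bandwidth $\ell=n^{-1/(2\alpha)}$. The derivatives of $p(\Theta+\cdot,\Theta+\cdot)$ of order $j\le2$ are estimated with uniform error

$$\tilde O[\ell^{-j}\{\ell^\alpha+n^{-1/2}+(h^{1/2}k\ell)^{-1}\}].$$

For $j=0,1,2$ this is, respectively,

$$\tilde O(n^{-1/2}),\qquad\tilde O(n^{-1/4-10\varepsilon}),\qquad\tilde O(n^{-20\varepsilon}).\tag{A12}$$

Given $\psi$, the pilot is independent of the other trials. On the interval, the retained cells cover all the windows needed for the rows of $A^*$.

*The oracle matrix.* Call the uniform order statistics of ranks $\lceil nt_a\rceil$ knots. Their joint law is within $o(1)$ of that of $(\psi_a)$. To see this, represent their spacings as independent gamma variables divided by their sum, and apply Lemma A1(b), at squared Hellinger cost $\tilde O(k/h)$. The result is a Gaussian bridge with an independent scale factor $1+O_P(n^{-1/2})$. Lemma A1(a) removes this factor and the rounding of the ranks.

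Between consecutive knots, the relative positions of the other points are uniform order statistics, independent of the knots. Generate these relative positions. They determine weights $\lambda_{ia}$ that express point $i$ as a convex combination of its two neighbouring knots. On the interval, give points beyond the extreme knots weight one on the nearest knot; these rows will be deleted.

The totals $\Lambda_a=\sum_i\lambda_{ia}$ satisfy $\sum_{b\le a}(\Lambda_b-h)=\tilde O(h^{1/2})$, and this sum vanishes for $a=k$. Moving these excess masses between neighbours defines a tridiagonal stochastic matrix $Q$. Its off-diagonal entries are $\tilde O(h^{-1/2})$, and $\lambda'=\lambda Q$ has all column sums equal to $h$.

Put $\psi'=t+Q(\psi-t)$. The increments of $\psi'-t$ are obtained from those of $\psi-t$ by the identity plus a banded matrix with entries $\tilde O(h^{-1/2})$. This map preserves the hyperplane of increments with sum zero. By Lemma A1(a) on that hyperplane, the law of $\psi'$ given $\lambda$ is within $\tilde O\{(k/h)^{1/2}\}$ of that of $\psi$. Hence the points $\xi_i^*=\sum_a\lambda_{ia}\psi_a'$, over the retained rows, are within $o(1)$ in law of the ordered uniform sample.

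Independently for each retained pair $i<j$, choose $(a,b)$ with probability $\lambda_{ia}'\lambda_{jb}'$, and take an unused trial from that cell. The demand on a cell is at most $n_{ab}+h\log n$ with high probability, so the supply suffices. Apart from this exceptional event, the entries are independent given $(\psi,\lambda)$, with means

$$\sum_{a,b}\lambda_{ia}'\lambda_{jb}'p(\psi_a,\psi_b)=p(\xi_i^*,\xi_j^*)+p_us_i+p_vs_j+\tfrac12(p_{uu}v_i+p_{vv}v_j)+o_P(1/n).\tag{A13}$$

Here $s_i=\sum_a\lambda_{ia}(Qt-t)_a=\tilde O(n^{-3/4+\varepsilon})$, and $v_i=O(k^{-2})$ is the variance of $t_a$ under the weights $\lambda_{ia}'$, using local lifts on the circle. Both quantities are known. The remainder is uniformly $\tilde O(k^{-\alpha}+k^{-2}h^{-1/2})$.

By (A12), the bias in (A13) has an estimate $\hat b_{ij}$ with uniform error $o_P(1/n)$. Let $\tilde p_{ij}$ be the pilot value. If $\hat b_{ij}>0$, change a one to a zero with probability $\hat b_{ij}/\tilde p_{ij}$. Otherwise change a zero to a one with probability $-\hat b_{ij}/(1-\tilde p_{ij})$.

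The entries remain conditionally independent, and their means are now uniformly $p(\xi_i^*,\xi_j^*)+o_P(1/n)$. The conditional Kullback–Leibler divergence from the oracle law is therefore $o_P(1)$. This proves $\delta(\mathcal G_n,\mathcal O_n)\to0$.

*White noise.* Let $S$ be the circle and $q=\arcsin p^{1/2}$. A change of variables turns (2) into

$$Y_{ab}'=q(\psi_a,\psi_b)+(4n_{ab})^{-1/2}Z_{ab},$$

and conversely, at squared Hellinger cost $O(h^{-2}\log^Cn)$ per cell.

A Gaussian array with these known variances can be split into two conditionally independent arrays carrying fractions $1/h$ and $1-1/h$ of the precision. The first gives a pilot for $q$ satisfying (A12). The second is within $O(k/h)$ of the original in total variation. The same device applies to the cell averages in $\mathcal W_n$.

These cell averages have means

$$q(\bar\psi_a,\bar\psi_b)+(q_{uu}+q_{vv})/(24k^2)+o_P(1/n),\qquad\bar\psi_a=\Theta+t_a+n^{-1/2}\bar B_a.$$

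Use the pilot to subtract the second term and to add $q_uG_a+q_vG_b$, where the $G_a$ are now independent $N\{0,1/(6nk)\}$ variables. By (A12) the means become $q(\bar\psi_a+G_a,\bar\psi_b+G_b)$, up to a negligible error. Then (A2) gives $\delta(\mathcal W_n,\mathcal G_n)\to0$.

Conversely, interpolate $Y'$ bilinearly and periodically. On the space of unordered pairs, the interpolation weights sum to one and have integrals $n_{ab}/n^2$. By Jensen's inequality, the interpolated noise has covariance operator at most $(2n)^{-2}\mathrm{Id}$. Adding independent Gaussian noise makes it white.

The continuous warp is the linear interpolant of $(\psi_a)$ plus independent Brownian bridges between the knots. These bridges have size $\tilde O\{(nk)^{-1/2}\}$ and can be generated. Use the pilot to add their first-order effect to the drift, and to remove the interpolation bias as in (A13). The remaining drift error is uniformly $o_P(1/n)$, so $\delta(\mathcal G_n,\mathcal W_n)\to0$. □

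### A.6. *Proof of Theorem 2*

*Two graphons.* Let $p_0(u,v)=g_0(|u-v|)$, where $g_0$ is smooth, equals $1/2$ on $[0,1/8]$, has negative derivative on $(1/8,1/4)$, and equals $1/4$ thereafter. The map $u\mapsto p_0(u,\cdot)$ is injective with nonvanishing derivative, so (1) holds by compactness.

Let $\chi$ be a smooth, even, nonnegative bump supported on $[-1,1]$. On the circle, put $\chi_0=1$ and read $u-v$ as a signed difference. On the interval, let $\chi_0$ be a smooth nonnegative bump supported on $[1/4,3/4]$ and symmetric about $1/2$. For $w\le1/16$ and $\lambda w\to\infty$, define

$$\beta(u,v)=\lambda^{-1}\chi_0\Big(\frac{u+v}2\Big)\chi\Big(\frac{u-v}w\Big)\sin\{\lambda(u-v)\},\qquad b=\tfrac12(\beta_u-\beta_v),$$

and let $p_\theta=p_0+\theta b$. The function $b=\chi_0\chi\cos\{\lambda(u-v)\}+o(1)$ is symmetric and invariant under reflection. If $\theta\lambda\to0$ and $\theta\lambda^\alpha\le1$, then $p_\theta\in\mathcal P_\alpha$ for large $n$. Put $s=\theta nw^{1/2}$. The constants below do not depend on $\theta$, $\lambda$ or $w$.

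*The network cannot distinguish them.* Let $E_{ij}=(A_{ij}-P_{ij})/\{P_{ij}(1-P_{ij})\}$ under $p_\theta$. The score for $\theta$ when $\xi$ is observed is $U=\sum_{i<j}b(\xi_i,\xi_j)E_{ij}$. Put $F_i=\frac12\sum_{j\ne i}\beta(\xi_i,\xi_j)E_{ij}$. The derivative of the loglikelihood with respect to $\xi_i$ is

$$\ell_i=\sum_{j\ne i}(p_\theta)_u(\xi_i,\xi_j)E_{ij}+\ell_i^x,$$

where $\ell_i^x$ is the score of the covariate.

Integration by parts in $\xi_i$ gives $E(\partial_iF_i+F_i\ell_i\mid A,x)=0$. There is no boundary term, because $\beta$ is periodic or vanishes at the boundary. Since $\partial E_{ij}/\partial P_{ij}=-E_{ij}^2$, the squared terms cancel. Summing over $i$ gives $E(U\mid A,x)=-E(U'\mid A,x)$, where

$$U'=\frac12\sum_{i,j,j'\ \mathrm{distinct}}\beta(\xi_i,\xi_j)(p_\theta)_u(\xi_i,\xi_{j'})E_{ij}E_{ij'}+\sum_iF_i\ell_i^x.$$

Given $\xi$, products corresponding to different pairs of edges are orthogonal. The $\ell_i^x$ are independent and centred, with variances at most $n$. Also $E\beta(\xi_1,\xi_2)^2\le Cw/\lambda^2$. Hence $E(U'^2)\le Cn^3w/\lambda^2$.

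This bounds the Fisher information in $(A,x)$ along the whole path from $p_0$ to $p_\theta$. Integrating, the two laws of $(A,x)$ satisfy

$$\mathrm{TV}\le Csn^{1/2}/\lambda.\tag{A14}$$

*The oracle can.* Consider

$$T^*=\sum_{i<j}b(i/n,j/n)(A_{ij}^*-1/2).$$

On the interval this involves no deleted rows. With probability tending to one, $p_0=1/2$ on every pair involved. For $\lambda=o(n)$, the statistic is conditionally asymptotically normal under both graphons, with variance of order $n^2w$. Its conditional mean is zero under $p_0$, and at most $C\theta n^2w$ in modulus under $p_\theta$.

Let $\Omega$ be the event that $\lambda|\xi_{(i)}-\xi_{(j)}-(i-j)/n|\le1/10$ whenever $|i-j|\le wn$, with cyclic indices on the circle. On $\Omega$, the mean under $p_\theta$ is at least $c\theta n^2w$, because $\cos^2$ has average $1/2$. The two oracle laws therefore satisfy

$$\mathrm{TV}\ge\operatorname{pr}(\Omega)\{\Phi(cs)-\tfrac12\}-\operatorname{pr}(\Omega^{\mathrm c})\{\Phi(Cs)-\tfrac12\}-o(1).\tag{A15}$$

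In $\mathcal W_n$, the same bound follows by using $\int b\,(\mathrm dY-\frac\pi4\,\mathrm du\,\mathrm dv)$ and defining $\Omega$ through the increments of $\psi$.

Randomized maps cannot increase total variation. The deficiency is therefore at least half the difference between the bounds (A15) and (A14).

For $\alpha=2$, take $\lambda=Mn^{1/2}$ and $\theta=\lambda^{-2}$, with $M\ge1$ fixed. By (A1) and the continuity of $B$, a small fixed $w=w(M)$ makes $\limsup\operatorname{pr}(\Omega^{\mathrm c})$ as small as we wish. Then $s=w^{1/2}/M^2$ is a positive constant, (A15) is at least $c's-o(1)$, and (A14) is at most $Cs/M$. Choosing $M>2C/c'$ proves the first claim.

For $\alpha<2$, take $\lambda=n^{1/2}\log n$, $w=(\log n)^{-3}$ and $\theta=n^{-1}\log^2n$. Then $\theta\lambda^\alpha\to0$ and $s=(\log n)^{1/2}$. By (A1) and Lévy's modulus of continuity, $\operatorname{pr}(\Omega)\to1$. Thus (A15) tends to one and (A14) tends to zero, which proves the second claim. Discarding the covariates can only increase the deficiency. □
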